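\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\seq}{\mathsf{seq}}
\newcommand{\alt}{\mathsf{alt}}
\newcommand{\para}{\mathsf{par}}
\newcommand{\lp}{\mathsf{loop}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\emp}{\varnothing}
\newcommand{\ga}{\mathfrak{a}}
\newcommand{\gb}{\mathfrak{b}}
\newcommand{\gc}{\mathfrak{c}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ov}{\overline}
\newcommand{\GG}{\mathcal{G}}

\title{Constant-preserving anti-unification modulo the laws of interactions:
completeness and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant-preserving anti-unification modulo the laws of interactions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Partial views of a distributed system can be composed by computing a
generalization that keeps designated constants, called gates. Nguetoum, Bannour,
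Le~Gall and Mahe gave a terminating, sound and complete procedure for two ground
terms without equations. We obtain these three properties for any number of
ground terms modulo the associativity, commutativity and unit laws of
interactions, with or without idempotent choice. If equal consecutive loops may
also be merged, finite complete sets need not exist. In each of the four theories
we consider, the existence of a gate-preserving generalization of two ground terms
is NP-complete, and one can be found in polynomial time when neither term repeats
a gate. For an unbounded number of terms, existence is NP-complete without
idempotence and PSPACE-complete with it. Finally, once two ground laws on the
empty behavior are included, the composition of two views is both sound and
complete.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
An \emph{interaction} is a term that models a distributed system. Its constants
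are communications and the empty behavior $\emp$. Its operators are sequencing
($\seq$), parallel composition ($\para$), choice ($\alt$) and repetition ($\lp$).
Nguetoum, Bannour, Le~Gall and Mahe~\cite{NBLM} compose two partial views of a
system by anti-unification~\cite{Plotkin,Reynolds}. They replace matching
emissions and receptions by special constants, the \emph{gates}, and look for a
generalization of the two views whose witnessing substitutions contain no gate.
Such a generalization is called \emph{sc-preserving}. Their main
result~\cite[Th.1--3]{NBLM} is a terminating, sound and complete procedure for two
ground terms in the absence of equations.

The application needs equations, since two views rarely agree syntactically.
Sec.5 of~\cite{NBLM} explains how to add equational rules, but gives no
termination or completeness theorem for them. The idempotence of $\alt$ and the
law $\seq(\lp(x),\lp(x))\approx\lp(x)$ are left there as future work. We treat the
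following four theories, the first of which is the one used in~\cite{NBLM}:
\[
\begin{array}{ll}
E_0: & \seq,\para,\alt\text{ are associative, }\para,\alt\text{ are commutative,}\\
     & \text{and }\emp\text{ is a two-sided unit of }\seq\text{ and }\para;\\
E_1: & E_0\cup\{\alt(\emp,\emp)\approx\emp,\ \lp(\emp)\approx\emp\};\\
E_2: & E_1\cup\{\alt(x,x)\approx x\};\\
E_3: & E_2\cup\{\seq(\lp(x),\lp(x))\approx\lp(x)\}.
\end{array}
\]

\paragraph{Method.}
Without equations, existence is decided by looking at the positions where the
terms first differ. Modulo equations, even comparing the terms after erasing their
ordinary constants is not enough. The terms
\[
\seq(\para(u,\seq(\ga,\gb)),\gc)\qquad\text{and}\qquad
\seq(\ga,\para(u,\seq(\gb,\gc)))
\]
become equal when $u$ is replaced by $\emp$. Yet no generalization preserves the
gates $\ga,\gb,\gc$, because the two occurrences of $\para$ group them in crossing
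ways (Lem.\ref{lem:words}).

We therefore decompose the input terms simultaneously, in all the ways that the
equations allow. Such decompositions can cycle. Two facts make the cycles
harmless up to $E_2$: the operators $\seq$ and $\para$ have the \emph{same} unit,
and nested choices flatten into one choice. The complexity bounds come from a
study of the generalizations of minimum size.

\paragraph{Related work.}
Generalization modulo associativity and commutativity admits finite complete
sets~\cite{Alpuente14}, and units are handled in~\cite{Alpuente22} under a
restriction on the order-sorted signature. Cerna and Kutsia~\cite{CKunital} show
that generalization is finitary with one unital symbol, whereas minimal complete
sets may not exist with two. Their counterexample uses two distinct units.
Idempotence alone gives infinite minimal complete sets~\cite{CKidem};
see~\cite{CKsurvey} for a survey. The combination results of~\cite{ACKR} concern
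collapse-free theories, so they exclude unit and idempotence laws.

The closest general method is that of Burghardt~\cite{Burghardt}. When the
congruence classes of the inputs are regular tree languages, it builds a grammar
for a complete, usually infinite, set of generalizations, with one variable for
each pair of classes. Our Lem.\ref{lem:canonical} and the rules of
Fig.\ref{fig:rules} are this construction, restricted to variables that stand for
terms without gates. Decidability of existence alone could be obtained in that
way. What we add is finiteness modulo $E_0$, $E_1$ and $E_2$, the complexity
bounds, and the completeness of composition.

\paragraph{Contributions and paper organization.}
Sec.\ref{sec:prelim} describes normal forms, and Sec.\ref{sec:cpg} the structure
of sc-preserving generalizations. In Sec.\ref{sec:algo}, we prove
\emph{termination, soundness and completeness} for any number of ground terms
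modulo $E_0$, $E_1$ and $E_2$, and show that no procedure can return a finite
complete set for all inputs modulo $E_3$. In Sec.\ref{sec:complexity}, we
determine the \emph{complexity of existence}. These results, all for ground
inputs, are summarized below.
\begin{center}\small
\begin{tabular}{@{}l@{\quad}c@{\quad}c@{\quad}c@{}}
\toprule
 & $E_0$, $E_1$ & $E_2$ & $E_3$\\
\midrule
finite complete set & computable & computable & may not exist\\
two terms, no repeated gate & in P & in P & in P\\
two terms & NP-compl. & NP-compl. & NP-compl.\\
any number of terms & NP-compl. & PSPACE-compl. & PSPACE-compl.\\
\bottomrule
\end{tabular}
\end{center}
In Sec.\ref{sec:composition}, we show that modulo $E_1$, $E_2$ and $E_3$ the
\emph{composition} of~\cite{NBLM} yields exactly the global interactions that
project onto the two tagged views. We also observe that the soundness
statement~\cite[Th.4]{NBLM} needs the two ground laws of $E_1$.

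\section{Preliminaries}\label{sec:prelim}

\paragraph{Terms.}
The signature is countable. It contains $\emp$, $\seq$, $\para$, $\alt$, $\lp$ and
any number of \emph{free} symbols of any arity. Some free constants, written
$\ga,\gb,\dots$, are gates; $u,v$ denote other free constants. The set of gates of
$t$ is $SC(t)$. A term is \emph{gated} if it contains a gate, and \emph{gate-free}
otherwise.

\paragraph{Equational theories.}
Throughout, $E$ is one of $E_0,\dots,E_3$. We write $r\preceq_E r'$ if
$r\sigma=_E r'$ for some substitution $\sigma$, and $\prec_E$, $\simeq_E$ for the
associated strict order and equivalence. Terms that are equal modulo $E$ contain
the same variables and the same free constants. For $E_0$ and $E_1$, each of these
also occurs equally often in both terms.

\paragraph{Normal forms.}
We use flattened trees, in which $\seq$, $\para$ and $\alt$ have at least two
children, ordered for $\seq$ and unordered for the other two. A tree with root $f$
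is \emph{$f$-headed}, and a $\lp$-headed tree is a \emph{loop}. For
$f\in\{\seq,\para,\alt\}$, the \emph{$f$-arguments} of an $f$-headed tree are its
children. Any other tree is its own only $f$-argument, except that $\emp$ has no
$\seq$- or $\para$-argument. The $\alt$-arguments are called \emph{summands}.

To apply such an $f$ to trees, join their $f$-arguments and remove the repetitions
listed below. The result is $\emp$ if no argument remains, the argument itself if
one remains, and an $f$-headed tree otherwise.
\begin{itemize}
\item From $E_1$ on, a repeated summand $\emp$ is kept once.
\item From $E_2$ on, every repeated summand is kept once.
\item In $E_3$, a run of equal consecutive loops under $\seq$ is kept once.
\end{itemize}
The other symbols act as constructors, except that $\lp(\emp)=\emp$ from $E_1$ on.
Evaluating a term $t$ with these operations gives its \emph{normal form} $t\nf$, in
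polynomial time. The operations satisfy $E$, and each of their steps is justified
by $E$. Hence $t=_E t'$ iff $t\nf=t'\nf$. Ground terms are identified with their
normal forms in Sec.\ref{sec:cpg}--\ref{sec:complexity}, except when they are used
as generalizations.

\paragraph{Factors and divisors.}
An equality $t=f(t^1,\dots,t^m)$ between normal forms is a \emph{factorization} of
$t$ with \emph{factors} $t^i$. A \emph{node} of $t$ is a subtree of $t$. A
\emph{segment} is the $\seq$ of at least two consecutive children of a
$\seq$-headed node. For $f\in\{\para,\alt\}$, a \emph{selection} is the $f$ of at
least two children of an $f$-headed node. The \emph{divisors} of $t$ are $\emp$
and its nodes, segments and selections. The \emph{plain} divisors are $\emp$, the
nodes and the segments; there are at most quadratically many. The \emph{norm}
$\nm t$ is the number of vertices of $t$, except that $\nm\emp=0$.

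\begin{lemma}\label{lem:factors}
The factorizations $t=f(t^1,\dots,t^m)$ with $m\ge1$ are the following.
\begin{itemize}
\item If $f$ is free or $\lp$, then $t$ is $f$-headed with children $t^i$, or else
$E\ne E_0$, $f=\lp$ and $t=t^1=\emp$.
\item If $f=\seq$, the $\seq$-arguments of $t$ are cut into a prefix and a suffix.
In $E_3$ these may overlap in one loop.
\item If $f=\para$, the $\para$-arguments of $t$ are split into two parts.
\item If $f=\alt$, the summands of $t$ are covered by two nonempty parts. These are
disjoint in $E_0$, may share $\emp$ in $E_1$, and may overlap freely in $E_2,E_3$.
\end{itemize}
In particular, $t$ has a finite and computable set of factorizations, a factor of
$t$ is $t$ or has smaller norm, and a factor of a divisor of $t$ is a divisor
of~$t$.
\end{lemma}

\begin{proof}
Each item inverts the corresponding operation on normal forms. The last sentence
follows by inspecting the items.\qed
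\end{proof}

\paragraph{Tuples.}
Fix $n\ge2$. A \emph{tuple} $\ov t=(t_1,\dots,t_n)$ consists of ground normal
forms, and $\nm{\ov t}=\sum_j\nm{t_j}$. Symbols act on tuples coordinatewise, which
defines their factorizations. A tuple is gated if some coordinate is. We write
$\ov c=(c,\dots,c)$ for a constant $c$.

\section{Constant-preserving generalization modulo equations}\label{sec:cpg}

Def.\ref{def:cpg} extends the definitions of~\cite{NBLM} from two terms to $n$
terms.

\begin{definition}\label{def:cpg}
$CPG_E(\ov s)$ is the set of terms $r$ such that, for every $j$, we have
$r\sigma_j=_E s_j$ for some substitution $\sigma_j$ with gate-free range. Its
$\preceq_E$-maximal elements are the \emph{sc-preserving least general
generalizations} ($E$-scplggs) of $\ov s$. A set $C\subseteq CPG_E(\ov s)$ is
\emph{complete} if every $r\in CPG_E(\ov s)$ satisfies $r\preceq_E r'$ for some
$r'\in C$.
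\end{definition}

As in~\cite{Burghardt}, we name each variable after the terms that it stands for.

\begin{definition}
Fix a distinct variable $x_{\ov t}$ for each gate-free tuple $\ov t\ne\ov\emp$. A
term is \emph{canonical} if all its variables are of this form. Its \emph{value}
is the tuple given by $\val(x_{\ov t})=\ov t$ and
$\val(f(r_1,\dots,r_m))=f(\val(r_1),\dots,\val(r_m))$ for $m\ge0$. A
\emph{solution} of $\ov t$ is a canonical term with value $\ov t$. A tuple is
\emph{solvable} if it has a solution.
\end{definition}

The value is invariant under $=_E$. Gate-free tuples are solvable, and applying a
symbol to solvable tuples gives a solvable tuple. The coordinates of the value of
a subterm of $r$ are divisors of those of $\val(r)$.

\begin{lemma}\label{lem:canonical}
Every solution $r$ of $\ov s$ lies in $CPG_E(\ov s)$ and satisfies $SC(s_j)=SC(r)$
for all $j$. Every element of $CPG_E(\ov s)$ has an instance that is a solution
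of~$\ov s$.
\end{lemma}

\begin{proof}
A solution has the gate-free witnesses $x_{\ov t}\,\sigma_j=t_j$, so
$SC(s_j)=SC(r\sigma_j)=SC(r)$. Conversely, let $r\in CPG_E(\ov s)$ have witnesses
$\sigma_j$. For a variable $x$ of $r$, each $x\sigma_j$ is ground because $s_j$ is.
Put $\ov t=(x\sigma_1\nf,\dots,x\sigma_n\nf)$. Replace $x$ by $x_{\ov t}$, or by
$\emp$ if $\ov t=\ov\emp$. The resulting instance has value $\ov s$.\qed
\end{proof}

Thus $CPG_E(\ov s)\ne\emptyset$ iff $\ov s$ is solvable. We will often use that
all coordinates of a solvable tuple have the same gates.

A solution is \emph{minimal} if, as an unflattened term, it has the fewest symbols
among the solutions of its value. For $f\in\{\seq,\para,\alt\}$, the
\emph{$f$-parts} of a term are its maximal subterm occurrences whose root is not
$f$. To \emph{trim} a normal form is to delete a gate-free first or last
$\seq$-argument, or a gate-free $\para$-argument. A normal form is \emph{tight} if
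it cannot be trimmed, and a tuple is tight if all its coordinates are.

\begin{lemma}\label{lem:minimal}
Let $r$ be a minimal solution of a gated tuple $\ov t$, and let $f$ be its root.
\begin{enumerate}
\item[(a)] All subterms of $r$ are minimal, and the gate-free ones are leaves. The
values of the proper subterms have smaller norm than $\ov t$. The height of $r$ is
at most $\nm{\ov t}$.
\item[(b)] Some coordinate of $\ov t$ is $f$-headed, and all are if
$f\notin\{\seq,\para,\alt\}$.
\item[(c)] For $g\in\{\para,\alt\}$, the value of each gated $g$-part of $r$ is, in
some coordinate $j$, a single $g$-argument of $t_j$.
\item[(d)] If $\ov t$ is tight and $f\in\{\seq,\para\}$, then both arguments of $r$
are gated. Every coordinate of $\ov t$ is then $f$-headed or a loop.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A subterm can be replaced by any solution of its value, and a gate-free tuple
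is solved by a leaf. No proper subterm has value $\ov t$, so
Lem.\ref{lem:factors} gives the decrease of the norm, and hence the height bound.

(b) The case $f\notin\{\seq,\para,\alt\}$ follows from Lem.\ref{lem:factors}, since
every $t_j$ is gated. Otherwise, suppose that no $t_j$ is $f$-headed, so that each
has exactly one $f$-argument. Let $r'$ be a gated argument of $r$. Coordinate $j$
of $\val(r')$ is a factor of $t_j$ other than $\emp$, so it is $t_j$. This
contradicts~(a).

(c) Apply (b) to the part. Some coordinate of its value is gated and not
$g$-headed, so it consists of a single $g$-argument.

(d) By tightness, a gate-free argument would have value $\ov\emp$. The other
argument would then have value $\ov t$, contradicting~(a). So each $t_j$ is the
$f$ of two factors other than $\emp$.\qed
\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Let $\ov t'$ be obtained by trimming one coordinate $t_j$ of $\ov t$. Then $\ov t$
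is solvable iff $\ov t'$ is.
\end{lemma}

\begin{proof}
Let $d$ be the deleted $f$-argument, with $f\in\{\seq,\para\}$. Then $\ov t$ is the
$f$ of $\ov t'$ and the gate-free tuple that has $d$ in coordinate $j$ and $\emp$
elsewhere. This gives one direction.

For the other, we use induction on $\nm{\ov t}$. If $\ov t$ is gate-free, so is
$\ov t'$. Otherwise $t_j$ is gated, and hence $f$-headed. A minimal solution gives
$\ov t=g(\ov t^1,\ov t^2)$ with $g\in\{\seq,\para,\alt\}$ and solvable factors of
smaller norm. If $g\ne f$, each $t^i_j$ is $t_j$ or $\emp$, and we delete $d$ from
those equal to $t_j$. If $g=f$, we delete $d$ from the factor that received this
occurrence, or from both if it is the loop in which they overlap. The new factors
are solvable by induction, and applying $g$ to them gives $\ov t'$.\qed
\end{proof}

\begin{lemma}\label{lem:summands}
Let $(p,q)$ be a solvable gated pair in which $p$ is tight and not $\alt$-headed.
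Then $(p,q')$ is solvable for every summand $q'$ of $q$.
\end{lemma}

\begin{proof}
We use induction on $\nm q$, and may assume that $q$ is $\alt$-headed. Then the
pair is tight. By Lem.\ref{lem:minimal}(b,d), a minimal solution has root $\alt$.
Its arguments have values $(p,q^1)$ and $(p,q^2)$ of smaller norm, and $q'$ is a
summand of $q^1$ or $q^2$.\qed
\end{proof}

\section{Algorithm for sc-preserving $E$-generalizations}\label{sec:algo}

A \emph{configuration} $\langle A\mid S\rangle$ consists of a set $A$ of tuples to
be generalized and a store $S$ of canonical normal forms. A derivation starts from
$\langle\{\ov s\}\mid\emptyset\rangle$ and applies the rules of
Fig.\ref{fig:rules}. A rule is applied only if it changes the configuration. A
reachable configuration to which no rule applies is \emph{final}.

\begin{figure}[ht]
\[
\begin{array}{r@{\quad}c@{\quad}l}
\textsf{(Decompose)} &
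\dfrac{\langle A\mid S\rangle}{\langle A\cup\{\ov t^1,\dots,\ov t^m\}\mid S\rangle}
& f(\ov t^1,\dots,\ov t^m)\in A\\[4ex]
\textsf{(Solve)} &
\dfrac{\langle A\mid S\rangle}{\langle A\mid S\cup\{x_{\ov t}\}\rangle}
& \ov t\in A\setminus\{\ov\emp\}\text{ is gate-free}\\[4ex]
\textsf{(Compose)} &
\dfrac{\langle A\mid S\rangle}{\langle A\mid S\cup\{f(r_1,\dots,r_m)\nf\}\rangle}
& \begin{array}{@{}l}m\ge0,\ r_1,\dots,r_m\in S,\\
\val(f(r_1,\dots,r_m))\in A\end{array}
\end{array}
\]
\caption{Rules for sc-preserving generalization modulo $E$}\label{fig:rules}
\end{figure}

The \emph{output} of a final configuration consists of the $\preceq_E$-maximal
elements of $\{r\in S\mid\val(r)=\ov s\}$, one from each $\simeq_E$-class. The
relation $\preceq_E$ is decidable: if $r\sigma=_E r'$, then $x\sigma\nf$ is one of
the finitely many divisors of $r'\nf$, for each variable $x$ of $r$.

\subsection{Example}

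\begin{example}
Let $s=\alt(\seq(u,\ga),\ga)$ and $t=\seq(\ga,v)$. The pair is unsolvable modulo
$E_0$ and $E_1$, as $\ga$ occurs twice in $s$ and once in $t$. Modulo $E_2$ we have
$t=\alt(t,t)$, so \textsf{Decompose} produces $(\seq(u,\ga),t)$ and $(\ga,t)$. It
then produces $(u,\emp)$, $(\ga,\ga)$ and $(\emp,v)$. The rule \textsf{Solve}
stores $x=x_{(u,\emp)}$ and $y=x_{(\emp,v)}$. Finally \textsf{Compose} stores
$\ga$, $\seq(\ga,y)$, $\seq(x,\ga,y)$ and the solution
$\alt(\seq(x,\ga,y),\seq(\ga,y))$.
\end{example}

\subsection{Properties}

A tuple can be one of its own factors, so termination does not follow from a
decreasing measure on $A$. It rests on Lem.\ref{lem:finite}.

\begin{lemma}\label{lem:finite}
For $E\in\{E_0,E_1,E_2\}$, every tuple has finitely many solutions in normal form.
\end{lemma}

\begin{proof}
The only factor of $\ov\emp$ is $\ov\emp$. So a solution of $\ov\emp$ contains no
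variable, and its normal form is $\emp$. This settles norm $0$. Now let $N>0$ and
assume the lemma for all norms below $N$. Let $r$ be a solution in normal form of
a tuple $\ov t$ of norm $N$.

\emph{Solutions that are not $\alt$-headed.} At most two leaves have value
$\ov t$. Otherwise $r=f(r_1,\dots,r_m)$, and each $\val(r_i)$ is one of the
finitely many tuples of divisors of $\ov t$.
\begin{itemize}
\item If $f$ is free or $\lp$, then $m$ is its arity, $f$ is the root of a
coordinate of $\ov t$, and each $\val(r_i)$ has norm below $N$.
\item If $f\in\{\seq,\para\}$, then no $r_i$ is $\emp$, so no $\val(r_i)$ is
$\ov\emp$. Each $r_i$ therefore contributes an $f$-argument to some coordinate of
$\ov t$. Since $E\ne E_3$, no two contributions merge. Hence $m\le N$, and since
$m\ge2$, each $\val(r_i)$ has norm below $N$.
\end{itemize}
By induction, there are finitely many such $r$ for each tuple of norm $N$.

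\emph{Solutions that are $\alt$-headed.} The summands of $r$ are not $\alt$-headed
and solve tuples of divisors of $\ov t$, which have norm at most $N$. So they
range over a finite set. In $E_2$ they are distinct. In $E_0$ there are at most as
many as $t_1$ has summands. In $E_1$ at most one is $\emp$, and each of the others
contributes a summand other than $\emp$ to some coordinate. These contributions do
not merge, so $r$ has at most $N+1$ summands. In each case, finitely many $r$
remain.\qed
\end{proof}

\begin{theorem}[Termination]\label{th:termination}
For $E\in\{E_0,E_1,E_2\}$ and any tuple $\ov s$ of ground terms, every derivation
from $\langle\{\ov s\}\mid\emptyset\rangle$ is finite.
\end{theorem}

\begin{proof}
The set $A$ contains only tuples of divisors of $\ov s$, and $S$ only solutions of
these tuples in normal form. By Lem.\ref{lem:finite}, both stay within fixed finite
sets. Every step enlarges one of them.\qed
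\end{proof}

\begin{lemma}\label{lem:final}
In a final configuration $\langle A\mid S\rangle$, the store contains $r\nf$ for
every solution $r$ of a tuple in $A$. In particular,
$\{r\in S\mid\val(r)=\ov s\}$ is a complete subset of $CPG_E(\ov s)$.
\end{lemma}

\begin{proof}
We use induction on $r$. A variable is in $S$ because \textsf{Solve} does not
apply. Let $r=f(r_1,\dots,r_m)$. Since \textsf{Decompose} does not apply, each
$\val(r_i)$ is in $A$, so $r_i\nf\in S$ by induction. Since \textsf{Compose} does
not apply, $r\nf\in S$. The last sentence follows from
Lem.\ref{lem:canonical}.\qed
\end{proof}

\begin{theorem}[Soundness]\label{th:soundness}
For $E\in\{E_0,E_1,E_2\}$, every term in the output of a final configuration is an
$E$-scplgg of $\ov s$.
\end{theorem}

\begin{proof}
An output $r$ lies in $CPG_E(\ov s)$. Suppose $r\prec_E r'\in CPG_E(\ov s)$. By
Lem.\ref{lem:final}, $r'\preceq_E r''$ for a stored solution $r''$ of $\ov s$. Then
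$r\prec_E r''$, contrary to the choice of $r$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{th:completeness}
For $E\in\{E_0,E_1,E_2\}$, the output of every final configuration is a finite
complete subset of $CPG_E(\ov s)$. Every $E$-scplgg of $\ov s$ is
$\simeq_E$-equivalent to exactly one of its elements.
\end{theorem}

\begin{proof}
The stored solutions of $\ov s$ form a finite complete set, and each of them lies
below a maximal one. So the output is complete. A maximal element of
$CPG_E(\ov s)$ is equivalent to any output above it, and distinct outputs are
inequivalent.\qed
\end{proof}

These proofs remain valid when operators are removed from the signature together
with their equations. Removing all four and taking $n=2$ gives the setting
of~\cite[Th.1--3]{NBLM}. In the other direction, no procedure can extend
Th.\ref{th:termination}--\ref{th:completeness} to $E_3$.

\begin{property}\label{prop:loop}
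Let $s=\seq(\lp(u),\ga,u,\gb)$ and $t=\seq(\lp(v),\ga,\gb,v)$. Then
$CPG_{E_3}(s,t)$ has no finite complete subset.
\end{property}

\begin{proof}
Let $x=x_{(u,\emp)}$ and $y=x_{(\emp,v)}$. For $k\ge1$, the term
\[
r_k=\seq(\underbrace{\lp(x),\lp(y),\dots,\lp(x),\lp(y)}_{2k\text{ loops}},
\ga,x,\gb,y)
\]
solves $(s,t)$. Suppose that an instance $r_k\rho$ generalizes $s$ and $t$ with
witnesses $\sigma$ and $\tau$. Comparing the $\seq$-arguments between $\ga$ and
$\gb$, and those after $\gb$, gives $x\rho\sigma\nf=u$, $y\rho\sigma\nf=\emp$ and
$y\rho\tau\nf=v$. So $x\rho\nf$ and $y\rho\nf$ differ from each other and from
$\emp$. Hence $r_k\rho\nf$ has at least $2k$ $\seq$-arguments, and a complete set
has normal forms of unbounded size.\qed
\end{proof}

\section{Complexity of constant-preserving generalization}\label{sec:complexity}

Composition needs only one generalization. We therefore study the \emph{existence
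problem}: given ground terms $\ov s$, is $CPG_E(\ov s)$ nonempty?

\subsection{Two terms without repeated gates}

\begin{theorem}\label{th:linear}
Let $E\in\{E_0,\dots,E_3\}$. Given two ground terms $s,t$, in each of which every
gate occurs at most once, one can compute an element of $CPG_E(s,t)$, or find that
there is none, in polynomial time.
\end{theorem}

We may assume $SC(s)=SC(t)$. There can be exponentially many selections. We first
restrict the gate sets that need to be considered, and then identify selections
that differ only in gate-free children.

A \emph{base set} is the gate set of a plain divisor of $s$ or $t$. For a set $G$
of at least two gates of $s$, let $\nu_s(G)$ and $\nu_t(G)$ be the lowest nodes of
$s$ and $t$ that contain all of $G$. Link two gates of $G$ if they lie in the same
child of $\nu_s(G)$ or of $\nu_t(G)$. The connected components are the
\emph{blocks} of $G$. We order them by their least gates, for a fixed order on
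gates. A \emph{tail} of $G$ is the union of its last $h$ blocks, for some $h\ge2$.

Let $\GG$ consist of the base sets and their tails. It is computable in polynomial
time. A tail of $G$ meets two children of $\nu_s(G)$ and two of $\nu_t(G)$, so it
has the same lowest nodes, and its blocks are blocks of $G$. Hence the tails of
any member of $\GG$ are in $\GG$.

\begin{lemma}\label{lem:linear}
Let $(p,q)$ be a solvable pair of divisors of $s$ and $t$ with nonempty gate set
$G\in\GG$, not of the form $(\ga,\ga)$. It has a factorization into solvable pairs
of smaller norm whose gate sets are pairwise disjoint and belong to $\GG$.
\end{lemma}

\begin{proof}
If the pair is not tight, Lem.\ref{lem:trim} gives factors with gate sets $G$ and
$\emptyset$. So assume that it is tight, and let $r$ be a minimal solution, with
root $f$. If $f$ is free or $\lp$, the values of the arguments of $r$ are as
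required.

Let $f=\seq$. By Lem.\ref{lem:minimal}(d), $p$ is $\seq$-headed or a loop, so its
factors are plain. It remains to prove disjointness. Suppose that two $\seq$-parts
$r'$ and $r''$ of $r$ share a gate. This gate lies in a single $\seq$-argument
$\ell$ of $p$ and a single $\seq$-argument $\ell'$ of $q$. Both parts contribute
$\ell$ and $\ell'$, so $E=E_3$, these two are loops, and the contributions merge.
Each coordinate of $\val(r'')$ is thus $\seq$-headed or a loop. By
Lem.\ref{lem:minimal}(b), $r''$ has root $\lp$ and value $(\ell,\ell')$. Deleting
$r''$ from $r$ leaves the value unchanged, contradicting minimality.

Let $f\in\{\para,\alt\}$, and suppose first that some $f$-part of $r$ has a gate
set other than $\emptyset$ and $G$. Then $p$ and $q$ each have at least two gated
$f$-arguments, so they are selections from $\nu_s(G)$ and $\nu_t(G)$. The gate set
of a gated $f$-part is a union of gate sets of children on both sides, hence a
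union of blocks. By Lem.\ref{lem:minimal}(c), it is also the gate set of a single
child. So it is one block and a base set. Every block arises in this way, and there
are at least two. Group the parts whose gate set is the first block into one
factor, and all other parts into a second factor. The gate set of the second is a
single block or a tail of $G$, so both gate sets are in $\GG$.

Suppose now that every $f$-part has gate set $\emptyset$ or $G$. If $f=\para$ or
$E\in\{E_0,E_1\}$, gated $f$-arguments cannot be shared, and the values of the
arguments of $r$ are as required. So let $f=\alt$ and $E\in\{E_2,E_3\}$. By
Lem.\ref{lem:minimal}(b), one of $p,q$ is $\alt$-headed. If the other were not,
Lem.\ref{lem:summands} would give two summands with gate set $G$, which is
impossible. So both are $\alt$-headed.

Let $r'$ be a gated $\alt$-part. By Lem.\ref{lem:minimal}(c) and symmetry, the
first coordinate of $\val(r')$ is a single summand $p'$ of $p$. It contains all of
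$G$, so $p$ has a gate-free summand. If $q$ had none, every part would have second
coordinate $q$, hence first coordinate $p'$ by Lem.\ref{lem:minimal}(c), and we
would get $p=p'$. So both have gate-free summands. Let $p^0$ and $q^0$ be the
$\alt$ of these summands in $p$ and in $q$. Then
$(p,q)=\alt(\val(r'),(p^0,q^0))$ is the required factorization.\qed
\end{proof}

\begin{proof}[of Th.\ref{th:linear}]
Call two divisors of the same input term \emph{similar} if they are equal, or both
gate-free, or gated selections from the same node that have the same gated
children, the same number of children $\emp$, and the same number of other
gate-free children. Gated children are determined by the gate set. So there are
polynomially many similarity classes with gate set in $\GG$.

Let $p$ and $p'$ be similar and gated. Every factorization of $p$ can be
transported to a factorization of $p'$ with the same symbol and similar factors.
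Indeed, let $p\ne p'$ be $g$-headed selections. If the symbol is not $g$, the
factors are $p$ or $\emp$, and we replace $p$ by $p'$. If it is $g$, we apply a
bijection between the children of $p$ and $p'$ that fixes the gated ones and
respects $\emp$. By induction on a solution, the solvability of a pair depends
only on its two classes.

Consider the pairs of classes with a common gate set in $\GG$. Mark the gate-free
pair and the pairs $(\ga,\ga)$. Then repeatedly mark any pair whose representatives
have a factorization into marked pairs with disjoint gate sets. This test takes
polynomial time. Only $\para$ and $\alt$ can give more than polynomially many
factorizations. For these symbols, the classes of the factors are determined by
the gate set of the first factor, and by how many gate-free children of each of
the two kinds go to the first factor, to the second, or to both.

Marked pairs are solvable. Conversely, every solvable pair with gate set in $\GG$
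gets marked, by Lem.\ref{lem:linear} and induction on its norm. This decides
whether $(s,t)$ is solvable. If it is, unfold the factorizations that caused the
marks, transporting each to the pair at hand, and stop at gates and gate-free
pairs. The depth is at most the number of pairs of classes, and each gate follows
a single branch. So we obtain a solution in polynomial time.\qed
\end{proof}

\subsection{Two arbitrary terms}

\begin{lemma}\label{lem:np}
The existence problem is in NP for any number of terms modulo $E_0$ and $E_1$, and
for two terms modulo $E_2$ and $E_3$.
\end{lemma}

\begin{proof}
A \emph{certificate} is a list of tuples of divisors that contains the input, and
in which each entry is gate-free, is some $\ov\ga$, or results from earlier entries
by applying one symbol. It proves solvability and is easily checked. We show that
solvable gated inputs have certificates of polynomial length.

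Modulo $E_0$ and $E_1$, a minimal solution has as many gate occurrences as $s_1$.
By Lem.\ref{lem:minimal}(a), it has polynomial size. The values of its subterms
form a certificate.

Now let $E\in\{E_2,E_3\}$, with input $(s,t)$. For plain divisors $p$ of $s$ and
$q$ of $t$, consider the solvable pairs $(p',q')$ in which $p'$ is the $\alt$ of
some summands of $p$, and $q'$ is the $\alt$ of some summands of $q$. If there are
any, let $M(p,q)$ be their $\alt$. It is the largest such pair for inclusion of
summands, and it equals $(p,q)$ if $(p,q)$ is solvable. Give it the \emph{rank}
$\nm p+\nm q$. There are polynomially many $M(p,q)$. So it suffices to derive each
gated one from those of smaller rank with polynomially many entries.

\emph{Case 1: $p$ and $q$ are $\alt$-headed.} We claim that $M(p,q)$ is the $\alt$
of those $M(p',q)$ and $M(p,q')$ that exist, where $p'$ and $q'$ range over the
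summands of $p$ and $q$. Each of these is included in $M(p,q)$. Conversely,
consider the $\alt$-parts of a minimal solution of $M(p,q)$. The value of a gated
part is included in one of these pairs by Lem.\ref{lem:minimal}(c). The value of a
gate-free part is an $\alt$ of gate-free pairs of summands, each of which is also
included in one.

\emph{Case 2: exactly one of them, say $q$, is $\alt$-headed.} Write
$M(p,q)=(p,q^*)$, and trim $p$ until it becomes a tight term $p^\circ$. By
Lem.\ref{lem:trim}, $(p,q')$ and $(p^\circ,q')$ are solvable for the same terms
$q'$. If $p^\circ$ is $\alt$-headed, it is a node of smaller norm than $p$, and
$M(p^\circ,q)=(p^\circ,q^*)$. We obtain $M(p,q)$ from it by undoing the trimming.
Otherwise, by Lem.\ref{lem:summands}, $M(p,q)$ is the $\alt$ of the pairs
$M(p,q')=(p,q')$ over the summands $q'$ of $q^*$.

\emph{Case 3: neither is $\alt$-headed.} Then $M(p,q)=(p,q)$, and the root of a
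minimal solution is not $\alt$. Unless it is a gate, it gives solvable factors of
smaller norm whose coordinates are plain or $\para$-headed selections. We expand
each such pair $(p',q')$ until it is gate-free or both coordinates are plain.
\begin{itemize}
\item If the pair is not tight, trim it.
\item If it is tight, one coordinate, say $p'$, is $\para$-headed. If $q'$ is
$\alt$-headed, expand it into the pairs $(p',q'')$ over the summands $q''$ of $q'$,
using Lem.\ref{lem:summands}.
\item Otherwise a minimal solution has root $\para$, by
Lem.\ref{lem:minimal}(b,d). Expand the pair into the values of its two arguments.
\end{itemize}
The new pairs are solvable, have smaller norm, and again have coordinates that are
plain or $\para$-headed selections. Let $\#$ count gate occurrences. The sum of
$\#p''\cdot\#q''$ over the new pairs $(p'',q'')$ is at most $\#p'\cdot\#q'$. So
each level of the expansion of a factor has at most $\#s\cdot\#t$ gated pairs, and
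the expansion has polynomial size. Its gated leaves are pairs $M(p'',q'')$ of
smaller rank.\qed
\end{proof}

\begin{theorem}\label{th:two}
For each $E\in\{E_0,\dots,E_3\}$, the existence problem for two ground terms is
NP-complete. It remains NP-hard under any one of these restrictions:
\begin{enumerate}
\item[(1)] only one gate is used;
\item[(2)] every gate occurs at most three times in each term;
\item[(3)] $E\in\{E_0,E_1\}$ and every gate occurs at most twice in each term.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership is Lem.\ref{lem:np}. For (1) and (2), let $P_1,\dots,P_k$ and
$Q_1,\dots,Q_m$ be nonempty multisets of gates, with $k,m\ge2$ and $|P_i|<|Q_j|$
for all $i,j$. Put
\[
s=\para_{i\le k}\,\seq(u,\para(P_i)),\qquad
t=\para_{j\le m}\,\seq(v,\para(Q_j)).
\]
We claim that $(s,t)$ is solvable iff $\{1,\dots,k\}$ has a partition
$I_1,\dots,I_m$ with $Q_j=\biguplus_{i\in I_j}P_i$ for all $j$. Such a partition
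gives the solution
\[
\para_{j\le m}\,\seq\bigl(x_{(\emp,v)},\
\para_{i\in I_j}\,\seq(x_{(u,\emp)},\para(P_i))\bigr).
\]
Conversely, no divisor contains $\alt$ or $\lp$. By Lem.\ref{lem:minimal}(a,b), a
minimal solution uses no operator other than $\seq$ and $\para$. Nothing merges in
its evaluation, so the two coordinates of the value of any subterm have the same
multiset of gates. Its $\para$-parts partition the children of $s$ and those of
$t$. By Lem.\ref{lem:minimal}(c), each part has a single child on one side. This
cannot be the side of $s$, because $|P_i|<|Q_j|$. The claim follows.

(1) \textsc{3-Partition} asks whether $3m$ integers $b_i$ with $B/4<b_i<B/2$ and
sum $mB$ can be split into $m$ groups of sum $B$. It is NP-complete with numbers in
unary~\cite[SP15]{GJ}. Let $P_i$ consist of $b_i$ copies of $\ga$, and each $Q_j$
of $B$ copies.

(2) \textsc{Exact Cover by 3-Sets} is NP-complete when each element lies in at
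most three sets~\cite[SP2]{GJ}. Take the elements as gates and the sets as the
$P_i$. Let $Q_1$ contain each element once, and let $Q_2$ be the rest of
$\biguplus_iP_i$. Instances with an uncovered element, or with $|Q_1|\le3$ or
$|Q_2|\le3$, are solved directly.

(3) Consider a graph with edge weights $\omega_e\ge1$ and vertex capacities
$c_z\ge0$, written in unary. We ask for an orientation in which the total weight
entering each $z$ is at most $c_z$. This is NP-hard, by the reduction used for
graph balancing~\cite{EKS}, which we recall. Given $K$ nonempty clauses, take a
vertex of capacity $K$ for each literal and a vertex of capacity $|C|-1$ for each
clause $C$. Join opposite literals with weight $K$, and each clause to its literals
with weight $1$. Call a literal false if the edge from its opposite enters it. A
false literal can receive no other edge, a true one can receive all its clause
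edges, and each clause must send out at least one edge. So an orientation exists
iff the clauses are satisfiable. The graph has no isolated vertex.

Take gates $\ga_e$ for the edges and $\gb_z$ for the vertices. Write $u^h$ for $h$
summands $u$, and define
\begin{gather*}
W_0(\ga)=\ga,\qquad W_{k+1}(\ga)=\seq(v,\alt(W_k(\ga),v)),\\
B_z=\alt(\gb_z,(\ga_e)_{e\ni z},u^{c_z+1}),\qquad s=\alt_z\,\seq(u,B_z),\\
t=\alt\bigl((W_1(\gb_z))_z,\ (\ga_e)_e,\ (W_{\omega_e}(\ga_e))_e\bigr).
\end{gather*}
For $k\ge1$, the pair $(\alt(\ga,u^h),W_k(\ga))$ is solvable iff $h\ge k$. To see
this, trim the leading $v$. By Lem.\ref{lem:minimal}(b,d), a minimal solution of
the resulting tight pair has root $\alt$. Its factors must be
$(\alt(\ga,u^{h'}),W_{k-1}(\ga))$, for some $h'<h$, and a gate-free pair.
Conversely, every $h'<h$ gives such a factorization. The assertion follows by
induction on $k$, taking $h'=k-1$ when $h\ge k$.

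Suppose that $(s,t)$ is solvable, and consider the $\alt$-parts of a minimal
solution. Each has the same multiset of gates in both coordinates. Every summand
of $t$ has one gate occurrence, and every summand of $s$ has at least two. By
Lem.\ref{lem:minimal}(c), each part thus pairs one summand $\seq(u,B_z)$ with a
selection $T_z$ from $t$. This selection consists of $W_1(\gb_z)$ and, for each
$e\ni z$, exactly one of $\ga_e$ and $W_{\omega_e}(\ga_e)$. Orient $e$ towards the
endpoint that gets the latter. By Lem.\ref{lem:trim}, $(B_z,T_z)$ is solvable.
Again by Lem.\ref{lem:minimal}(c), each $\alt$-part of a minimal solution has
exactly one gate. So its value has the form $(\alt(\ga,u^h),W_k(\ga))$, with
$h\ge k$. Summing over the parts shows that the weight entering $z$ is at most
$c_z$.

Conversely, an orientation defines the $T_z$. In $B_z$, give $\omega_e$ copies of
$u$ to $\ga_e$ for each entering edge $e$, and the remaining copies, at least one,
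to $\gb_z$. This writes $(B_z,T_z)$ as an $\alt$ of solvable pairs. By
Lem.\ref{lem:trim}, $(s,t)$ is then an $\alt$ of solvable pairs too.\qed
\end{proof}

\subsection{Any number of terms}

With idempotence, a summand can be used in several branches of a solution. For
many terms, this lets us encode a game, whose outcome is tested with crossing
groups of gates. Take a nonempty list of \emph{slots}, each with three gates
$\ga,\gb,\gc$ of its own and three forms:
\begin{gather*}
\text{neutral: }\seq(\ga,\gb,\gc),\qquad
\text{left: }\seq(\para(u,\seq(\ga,\gb)),\gc),\\
\text{right: }\seq(\ga,\para(u,\seq(\gb,\gc))).
\end{gather*}
A \emph{word} is the $\seq$ of one form for each slot, in the order of the list.

\begin{lemma}\label{lem:words}
A tuple of words is solvable iff no slot is left in one word and right in another.
\end{lemma}

\begin{proof}
A slot that is never right is solved by $\seq(\para(x,\seq(\ga,\gb)),\gc)$, where
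the leaf $x$ has value $u$ in the left words and $\emp$ in the others. A slot that
is never left is symmetric. The $\seq$ of these terms solves the tuple.

Conversely, a minimal solution uses no operator other than $\seq$ and $\para$, so
it contains each gate once. Its lowest subterm containing the three gates of a slot
splits them between its two arguments. In a word where the slot is left, every
divisor that contains the three gates is $\seq$-headed, with $\ga$ and $\gb$ in the
same child. So the split keeps $\ga$ and $\gb$ together. In a word where the slot
is right, it keeps $\gb$ and $\gc$ together. Both cannot hold.\qed
\end{proof}

\begin{lemma}\label{lem:level}
Let $E\in\{E_2,E_3\}$, and let all summands of all coordinates of $\ov t$ be gated
loops. Then $\ov t$ is solvable iff each summand of each coordinate can be
completed to a choice $(\lp(p_1),\dots,\lp(p_n))$ of one summand per coordinate
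such that $(p_1,\dots,p_n)$ is solvable.
\end{lemma}

\begin{proof}
If the condition holds, $\ov t$ is the $\alt$ of these choices, by idempotence.
Conversely, a minimal solution has root $\lp$ or $\alt$, by
Lem.\ref{lem:minimal}(b). In the first case every coordinate is a loop, and the
condition holds. In the second, apply induction on the norm to the two factors,
which together contain all the summands.\qed
\end{proof}

\begin{theorem}\label{th:many}
When the number of ground terms is part of the input, the existence problem is
NP-complete for $E_0$ and $E_1$, and PSPACE-complete for $E_2$ and $E_3$.
\end{theorem}

\begin{proof}
The first statement follows from Lem.\ref{lem:np} and Th.\ref{th:two}. By
Lem.\ref{lem:minimal}(a), a tuple is solvable iff it is gate-free, is some
$\ov\ga$, or has a factorization into solvable tuples of smaller norm. This
recursion has depth at most $\nm{\ov s}$, so it runs in polynomial space.

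For hardness, we reduce from the truth of prenex quantified Boolean formulas with
a matrix in conjunctive normal form, which is PSPACE-complete~\cite[LO11]{GJ}. View
such a formula as a game with rounds $1,\dots,m$. First there is one round for each
variable, in which the player given by its quantifier picks one of its two
literals. Then there is one existential round for each clause $C$, whose options
are the pairs $(C,\ell)$ with $\ell\in C$. The option $(C,\ell)$ \emph{conflicts}
with the literal opposite to $\ell$. The existential player wins if no two picked
options conflict, and can force a win iff the formula is true.

\emph{Construction.} Let $V_k$ be the set of options of round $k$. We define a word
$w_o$ for each option $o$, and two further words $w_\top$ and $w_\bot$. Each
conflict has a slot, which is left in the word of one of its options and right in
the word of the other. One more slot is left in $w_\top$ and right in $w_\bot$. All
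other forms are neutral.

Put $D_{m+1}=w_\bot$ and $D_k=\lp(D_{k+1})$. For a set $X$ of terms, let $L_k(X)$
be the $\alt$ of the terms $\lp(p)$ for $p\in X$, with the additional summand $D_k$
if round $k$ is existential. For $o$ an option or $\top$, define
\[
\begin{array}{l@{\qquad}l}
R_{m+1}(o)=w_o, & R_k(o)=L_k(\{R_{k+1}(o)\})\quad(k\le m),\\[.5ex]
U^i_i=L_i(\{R_{i+1}(o)\mid o\in V_i\}), & U^i_k=L_k(\{U^i_{k+1}\})\quad(k<i).
\end{array}
\]
The terms with lower index $k$ have \emph{level} $k$. The position after the moves
$o_1,\dots,o_{k-1}$ is represented by
\[
\tau(o_1,\dots,o_{k-1})=
\bigl(R_k(\top),\ R_k(o_1),\dots,R_k(o_{k-1}),\ U^k_k,\dots,U^m_k\bigr).
\]
The reduction outputs $\tau()$. Its size is polynomial, since each $U^i_1$ consists
of $|V_i|$ paths of length $O(m)$ with terms $D_k$ and words attached. We need two
facts about tuples of level-$k$ terms. Both follow by downward induction on $k$,
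with Lem.\ref{lem:words} for $k=m+1$ and Lem.\ref{lem:level} for the step.
\begin{enumerate}
\item[(F1)] If one coordinate is $D_k$, $U^i_k$ or $R_k(o)$ with $o\ne\top$, and all
others are $D_k$, the tuple is solvable. Indeed, every choice of summands leads to
a tuple of the same kind at level $k+1$.
\item[(F2)] If the first coordinate is $R_k(\top)$ and another is $D_k$, the tuple
is unsolvable. Indeed, every choice that contains the summand
$\lp(R_{k+1}(\top))$ leads to a tuple of the same kind at level $k+1$.
\end{enumerate}

\emph{Correctness.} We show by downward induction that $\tau(o_1,\dots,o_{k-1})$
is solvable iff the existential player can force a win from this position. For
$k=m+1$, this is Lem.\ref{lem:words}.

If round $k$ is universal, only $U^k_k$ can have several summands. By
Lem.\ref{lem:level}, the tuple is solvable iff $\tau(o_1,\dots,o_{k-1},o)$ is
solvable for all $o\in V_k$.

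Let round $k$ be existential. If the tuple is solvable, the summand
$\lp(R_{k+1}(\top))$ has a completion as in Lem.\ref{lem:level}. By (F2), this
completion uses no $D_k$. So $\tau(o_1,\dots,o_{k-1},o)$ is solvable for some
$o\in V_k$. Conversely, such an $o$ gives a completion of this summand. Any other
summand, in any coordinate, is completed by taking $D_k$ in all remaining
coordinates, by (F1). So the tuple is solvable.\qed
\end{proof}

\section{Application to complete composition of interactions}\label{sec:composition}

We recall the setting of~\cite[Sec.6]{NBLM}. The free symbols are now the gates
and the \emph{atoms}: emissions $l!m$, receptions $l?m$, and value passings between
two lifelines. The projection $\pi_L$ onto a set $L$ of lifelines commutes with the
four operators and fixes $\emp$ and the gates. It keeps an atom whose lifelines are
all in $L$, and maps to $\emp$ an atom with no lifeline in $L$. It maps a value
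passing with exactly one end in $L$ to the emission or reception at that end.

Let $i$ and $j$ be interactions on disjoint sets $L_i$ and $L_j$ of lifelines. A
\emph{tagging} pairs some emissions and receptions of $i$ with matching ones of $j$
and labels each pair with a gate. Each position is used at most once, and a gate
$\ga$ always labels the same two actions, $\ga\lambda_i$ and $\ga\lambda_j$. Let
$\ga\lambda_k$ be the value passing that joins them. Replacing the tagged positions
by their gates gives terms $s$ and $t$ with $s\lambda_i=i$ and $t\lambda_j=j$. For
$r\in CPG_E(s,t)$ with witnesses $\sigma_s,\sigma_t$, put
$x\sigma_r=\seq(x\sigma_s,x\sigma_t)$. The \emph{composition} of~\cite{NBLM} is
$k=r\sigma_r\lambda_k$.

\begin{example}\label{ex:unsound}
Let $i=l!m$ and $j=\lp(l'!m)$, with the empty tagging. The generalization $r=x$
gives $k=\seq(i,j)$ and $\pi_{L_i}(k)=\seq(l!m,\lp(\emp))$, which differs from $i$
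modulo $E_0$. Taking $j=\alt(l'!m,l'!m')$ leaves $\alt(\emp,\emp)$ in the same way.
So the equality $\pi_{L_i}(k)=_E i$ of~\cite[Th.4]{NBLM} requires both ground laws
of $E_1$.
\end{example}

To state completeness, we describe the desired results without reference to
anti-unification.

\begin{definition}
A \emph{realization} of the tagging is a ground term $g$, each of whose atoms lies
entirely on $L_i$ or entirely on $L_j$, such that $\pi_{L_i}(g)=_E s$ and
$\pi_{L_j}(g)=_E t$.
\end{definition}

Thus $g\lambda_k$ is a global interaction whose exchanges between $L_i$ and $L_j$
are those marked by the gates. The first half of the next proof follows that
of~\cite[Th.4]{NBLM}.

\begin{theorem}\label{th:composition}
Let $E\in\{E_1,E_2,E_3\}$. Modulo $E$, the terms $r\sigma_r$ obtained from the
elements of $CPG_E(s,t)$ and their witnesses are exactly the realizations. Every
composition $k$ satisfies $\pi_{L_i}(k)=_E i$ and $\pi_{L_j}(k)=_E j$.
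\end{theorem}

\begin{proof}
Let $r\in CPG_E(s,t)$. An atom of $r$ would occur in both $s$ and $t$, so $r$ has
none. For a variable $x$ of $r$, the atoms of $x\sigma_s$ lie on $L_i$ and those of
$x\sigma_t$ on $L_j$. All leaves of $\pi_{L_i}(x\sigma_t)$ are therefore $\emp$,
and this term equals $\emp$ modulo $E_1$. Hence
$\pi_{L_i}(r\sigma_r)=_E r\sigma_s=_E s$, and symmetrically for $t$. So $r\sigma_r$
is a realization. Since $\pi_{L_i}(\ga\lambda_k)=\ga\lambda_i$, we also get
$\pi_{L_i}(k)=\pi_{L_i}(r\sigma_r)\lambda_i=_E s\lambda_i=i$, and symmetrically for
$j$.

Conversely, let $g$ be a realization. Replace each atom $u$ on $L_i$ by
$x_{(u,\emp)}$ and each atom $v$ on $L_j$ by $x_{(\emp,v)}$. The resulting term $r$
has value $(\pi_{L_i}(g)\nf,\pi_{L_j}(g)\nf)=(s\nf,t\nf)$, so it is a solution.
With the witnesses of Lem.\ref{lem:canonical}, the unit laws give
$r\sigma_r=_E g$.\qed
\end{proof}

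\begin{corollary}
For $E\in\{E_1,E_2,E_3\}$, deciding whether a tagging of two views has a
realization is NP-complete. If each gate labels only one pair, a realization can be
computed, or shown not to exist, in polynomial time. For $E_1$ and $E_2$, there are
finitely many realizations modulo $E$, and all of them are obtained from the
solutions of $(s,t)$ in the store of a final configuration.
\end{corollary}

\begin{proof}
Combine Th.\ref{th:composition} and its proof with Th.\ref{th:two},
Th.\ref{th:linear}, Th.\ref{th:termination} and Lem.\ref{lem:final}. The hard
instances of Th.\ref{th:two}(1) come from taggings. Read $u$ and $v$ as local
actions of two lifelines and $\ga$ as a message between them, and pair the equally
many occurrences of $\ga$ in $s$ and $t$.\qed
\end{proof}

\section{Conclusion}

Sc-preserving anti-unification of ground terms has a terminating, sound and
complete procedure modulo the associativity, commutativity and unit laws of
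interactions. Of the two further laws proposed in~\cite{NBLM}, idempotence of
choice preserves this, while adding the loop law as well rules out finite complete
sets in general. In all four theories, existence for two terms is NP-complete, and
polynomial when no gate is repeated. The procedure of Sec.\ref{sec:algo} is
exhaustive, and we claim no efficiency for it. Two questions remain open: the
complexity for two terms modulo $E_2$ and $E_3$ when each gate occurs at most twice
in each, and whether minimal complete sets, possibly infinite, always exist modulo
$E_3$.

\begin{thebibliography}{99}

\bibitem{Alpuente14}
Alpuente, M., Escobar, S., Espert, J., Meseguer, J.: A modular order-sorted
equational generalization algorithm. Inf. Comput. \textbf{235}, 98--136 (2014)

\bibitem{Alpuente22}
Alpuente, M., Escobar, S., Meseguer, J., Sapi\~na, J.: Order-sorted equational
generalization algorithm revisited. Ann. Math. Artif. Intell. \textbf{90},
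499--522 (2022)

\bibitem{ACKR}
Ayala-Rinc\'on, M., Cerna, D.M., Kutsia, T., Ringeissen, C.: Combining
generalization algorithms in regular collapse-free theories. In: FSCD 2025.
LIPIcs, vol.~337, article~7 (2025)

\bibitem{Burghardt}
Burghardt, J.: E-generalization using grammars. Artif. Intell. \textbf{165}(1),
1--35 (2005). arXiv:1403.8118

\bibitem{CKidem}
Cerna, D.M., Kutsia, T.: Idempotent anti-unification. ACM Trans. Comput. Log.
\textbf{21}(2) (2020)

\bibitem{CKunital}
Cerna, D.M., Kutsia, T.: Unital anti-unification: type and algorithms. In: FSCD
2020. LIPIcs, vol.~167, pp. 26:1--26:20 (2020)

\bibitem{CKsurvey}
Cerna, D.M., Kutsia, T.: Anti-unification and generalization: a survey. In: IJCAI
2023. arXiv:2302.00277

\bibitem{EKS}
Ebenlendr, T., Kr\v{c}\'al, M., Sgall, J.: Graph balancing: a special case of
scheduling unrelated parallel machines. Algorithmica \textbf{68}(1), 62--80 (2014)

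\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of
NP-Completeness. Freeman (1979)

\bibitem{NBLM}
Nguetoum, J., Bannour, B., Le~Gall, P., Mahe, E.: Specializing anti-unification
for interaction models composition via gate connections. arXiv:2512.07595 (2025)

\bibitem{Plotkin}
Plotkin, G.D.: A note on inductive generalization. Machine Intelligence
\textbf{5}, 153--163 (1970)

\bibitem{Reynolds}
Reynolds, J.C.: Transformational systems and the algebraic structure of atomic
formulas. Machine Intelligence \textbf{5}, 135--151 (1970)

\end{thebibliography}

\end{document}
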